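# Light-Cone Volume Sets the Training Time of Shallow Parametrized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alternating layered circuit on a line of $n$ qubits has no barren plateau if its cost is local and its depth is $O(\log n)$. Whether such a circuit can be trained in polynomial time is a separate question. We show that, for $L$ layers on a $D$-dimensional lattice and fixed accuracy, the optimal training time is $\mathrm{poly}(n)\,2^{L^{D+1\pm o(1)}}$, assuming that 3SAT requires quantum time $2^{N^{1-o(1)}}$. On a line, efficient training therefore ends at depth $(\log n)^{1/2\pm o(1)}$. Beyond this depth there are quantum autoencoders with optimal cost zero for which no efficient algorithm reaches cost $0.49$, although random parameters give $1/2$ on average. Under a Ring-LWE assumption, the same holds for pure-state preparation, even if the trained circuit may have any polylogarithmic depth. This also shows that the quasi-polynomial running times of known depth-preserving learners for logarithmic-depth states cannot be made polynomial.

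## INTRODUCTION

A variational quantum algorithm is useful only if its parameters can be found in reasonable time. The best understood obstacle is the barren plateau, in which gradients at random parameters are exponentially small in the number of qubits [1].

Cerezo, Sone, Volkoff, Cincio and Coles [2] identified a regime free of this obstacle. For an alternating layered ansatz, they proved that local costs have inverse-polynomial gradient variance up to depth $O(\log n)$, whereas global costs do not. They called this regime trainable, in the sense that its gradients can be resolved. They also proposed a local cost as a route to scalable quantum autoencoders [3]. Behind their work lies the question of whether any efficient procedure reaches a low cost in this regime.

Existing obstructions do not answer it. Shallow circuits can have many poor local minima [4, 5], but these only defeat particular optimizers. The statistical-query bound of Anschuetz and Kiani [4] is $2^{\Omega(L^D)}$, which is polynomial on a line at logarithmic depth. The known NP-hardness results [6, 7] use deep circuits or geometrically nonlocal interactions. Hardness of learning based on pseudorandom states [8, 9] also does not apply, because on a line such states require superlogarithmic depth (see Ref. [10]).

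There are even reasons for optimism. In this regime the entire landscape can be reconstructed from polynomially many measurements and evaluated classically [11]. Random logarithmic-depth circuits can be recovered from their output states in polynomial time [10]. For arbitrary logarithmic-depth circuits, however, known learners either take quasi-polynomial time [5, 12, 13] or return an exponentially deeper circuit [13].

Here we determine the training time. It is exponential in the number of gates in a light cone, which is of order $L^{D+1}$, although the light cone contains only $O(L^D)$ qubits. Table I shows the consequence on a line. Our lower bounds apply to all classical and quantum algorithms, and they use the ansatz and the two local costs of Ref. [2].

| Number of layers | Barren plateau | Polynomial-time training to fixed accuracy |
|---|---|---|
| $L=(\log n)^\kappa$, $\kappa<1/2$ | No | Possible for every input |
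| $L=(\log n)^\kappa$, $1/2<\kappa\le 1$ | No | Impossible in general, even from cost $0.5$ to $0.49$ |

*Table I. Local costs on a line, for instances whose optimal cost is zero. The impossibility holds if either hypothesis stated below holds for all $\sigma<1$.*

## RESULTS

### Warm-up example

Place two $\ell$-qubit registers $u$ and $v$ side by side, and exchange them using $2\ell-1$ layers of SWAP gates. Each $u_i$ meets each $v_j$ exactly once. Given a binary $\ell\times\ell$ matrix $K$, add a controlled-$Z$ at this meeting whenever $K_{ij}=1$. The circuit acts as
$$|u\rangle|v\rangle\mapsto(-1)^{u^{T}Kv}|v\rangle|u\rangle .$$
It has width and depth $O(\ell)$, yet it stores $\ell^2$ bits, any of which can be read by taking $u$ and $v$ to be unit vectors. For $\ell=\log n$, simulating it takes polynomial time, while searching over $K$ takes time $n^{\log n}$.

In this example $K$ is easy to recover. Our constructions use the same storage for a satisfying assignment or a secret key, and make any progress on the cost computationally hard.

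### General framework

Consider $n$ qubits forming a cube in $\mathbb Z^D$, with $D$ fixed. The edges split into $2D$ matchings according to direction and parity. A *layer* applies an arbitrary two-qubit block to each edge of one matching, and successive layers cycle through the matchings. For $D=1$ this is the Alternating Layered Ansatz of Ref. [2] with two-qubit blocks.

An *instance* consists of an input state $\rho$ and a nonempty set $B$ of measured qubits. The local cost of a circuit $V$ is
$$C(V)=\frac12-\frac1{2|B|}\sum_{j\in B}\mathrm{Tr}\big[V^\dagger Z_jV\rho\big]. \tag{1}$$
If $B$ is a set of trash qubits, this is the autoencoder cost of Ref. [2]. If $\rho$ is pure and $B$ contains all qubits, it is their state-preparation cost. We call the instance *$L$-realizable* if $C(V)=0$ for some $L$-layer circuit.

Realizability alone gives a gradient bound of the kind proved in Refs. [2, 14].

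**Proposition 1.** *Consider an $L$-realizable instance with $L\ge2D$, and let $j\in B$. Write the last block acting on $j$ as $W_{\rm A}e^{-i\theta P_0/2}W_{\rm B}$, where $P_0$ is a nonidentity Pauli operator. If $W_{\rm A}$, $W_{\rm B}$ and all other blocks are independent 2-designs, then*
$$\mathrm{Var}[\partial_\theta C]\ge \frac{5^{-(2L+1)^D}}{8n^2}.$$

On a line at logarithmic depth, training would take polynomial time if $\mathsf P=\mathsf{NP}$, so lower bounds need an assumption. We use two, each with a parameter $0<\sigma<1$.

**SAT($\sigma$).** No bounded-error quantum algorithm decides 3SAT on formulas of size $N$ in time $2^{O(N^\sigma)}$.

We do not assume the exponential time hypothesis, whose refutation by $2^{o(N)}$-time algorithms was recently announced [15]. To our knowledge, no algorithm violates SAT($\sigma$) for any $\sigma<1$.

For the second hypothesis [16], let $\lambda$ be a power of two, let $q\equiv1\pmod{2\lambda}$ be prime, and let $R_q=\mathbb Z_q[X]/(X^\lambda+1)$. Let $\chi$ draw each coefficient $z\in\mathbb Z$ independently with weight $e^{-\pi z^2/\lambda^2}$. Ring-LWE samples are pairs $(a,as+e)$, where $s\sim\chi$ is drawn once and each sample has a fresh uniform $a\in R_q$ and a fresh $e\sim\chi$.

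**RLWE($\sigma$).** There is $\delta>0$ such that, for all large $\lambda$ and all such $q\le2^{\lambda^\delta}$, no quantum circuit of size $2^{\lambda^\sigma}$ distinguishes Ring-LWE samples from uniform pairs with advantage greater than $1/\lambda$.

The standard estimates for lattice attacks support this for every $\sigma<1$.

Throughout, logarithms are in base two, $[m]=\{0,\dots,m-1\}$, implicit constants may depend on $D$, and $o(1)$ refers to $L\to\infty$.

### Main results

The proofs are outlined in the Methods and given in full in the Supplementary Information. We begin with an elementary upper bound.

**Theorem 1.** *For every instance and every $0<\epsilon<1$, given copies of $\rho$, one can find with probability $2/3$ an $L$-layer circuit whose cost is within $\epsilon$ of the $L$-layer minimum, in time*
$$\mathrm{poly}(n)\exp\!\big[O\big(\epsilon^{-D}L^{D+1}\log(2L/\epsilon)\big)\big].$$

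Our first main theorem is an unconditional reduction that matches the exponent $D+1$.

**Theorem 2.** *There is a constant $\beta>0$ such that the following holds for every fixed $0<\gamma<1$ and all large $L$. Let $L^D\le n\le2^{L^{D+1}}$. A randomized polynomial-time reduction maps each 3SAT formula of size at most $L^{D+1-\gamma}$ to an $n$-qubit autoencoder instance, whose input $\rho$ is a classical distribution given by an explicit sampler, such that:*

*(i) If the formula is satisfiable, the instance is $L$-realizable.*

*(ii) Otherwise, with probability $1-o(1)$, every circuit with at most $L'=L\,2^{(\log L)^\beta}$ layers has cost at least $1/2-o(1)$.*

Say that an algorithm *weakly trains* the ansatz if, on every $L$-realizable instance, it returns with probability $2/3$ a circuit with at most $L'$ layers and cost at most $0.49$.

**Corollary 1.** *Let $L=\lceil(\log n)^\kappa\rceil$.*

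*(i) If $\kappa<1/(D+1)$, every instance can be trained to any fixed accuracy in polynomial time.*

*(ii) If $\kappa>1/(D+1)$, weak training in polynomial time violates SAT($\sigma$) for every $\sigma>1/(\kappa(D+1))$.*

*(iii) If $\kappa\le1/D$, the variances in Proposition 1 are at least $1/\mathrm{poly}(n)$ on every $L$-realizable instance.*

*For unrestricted $L$, if SAT($\sigma$) holds for all $\sigma<1$, then weak training is impossible in time $\mathrm{poly}(n)2^{L^\tau}$ for any $\tau<D+1$.*

In particular, efficient training of logarithmic-depth autoencoders on a line would solve 3SAT in time $2^{O(N^{0.51})}$. Since $L'/L\to\infty$, adding a constant factor more layers, or using larger constant-size blocks, does not help the trainer.

Our second main theorem treats pure states and allows far more overparametrization.

**Theorem 3.** *Assume RLWE($\sigma$) and fix $0<\tau<\sigma(D+1)$. There is $\beta>0$ such that, for all large $L$ and $L^D\le n\le2^{O(L^\tau)}$, some ensemble of pure states has the following properties when all qubits are measured.*

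*(i) Every state is $L$-realizable. It is a tensor product of factors with $2^{o(L^\tau)}$ nonzero amplitudes each.*

*(ii) Suppose a quantum algorithm receives all these amplitudes, runs in time $2^{O(L^\tau)}$, and returns a circuit with at most $2^{L^\beta}$ layers. For every fixed $\epsilon>0$, this circuit has cost at least $1/2-\epsilon$ with probability $1-o(1)$.*

For $D=1$ and $L=\lceil\log n\rceil$, it suffices to assume RLWE($\sigma$) for a single $\sigma>1/2$. Then polynomial-time training makes no progress, even with a complete description of the target and any polylogarithmic number of layers.

**Corollary 2.** *Fix $\epsilon>0$.*

*(i) In the setting of Theorem 3, an algorithm running in time $2^{O(L^\tau)}$ has probability $o(1)$ of finding a nearest-neighbor circuit of depth $2^{L^\beta}$ that prepares the target with fidelity at least $\epsilon$. This holds even with $O(1)$ discardable ancillas per site.*

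*(ii) Assume RLWE($\sigma$) for some $\sigma>1/2$. On a line there is an ensemble of Hamiltonians, each an average of projectors on disjoint intervals of length $O((\log\log n)^2)$, for which $\lceil\log n\rceil$ layers prepare a zero-energy state from $|0\cdots0\rangle$. A polynomial-time algorithm finds a polylogarithmic-depth circuit with energy below $1-\epsilon$ only with probability $o(1)$.*

The learner of Landau and Liu [12] runs in time $(nL)^{O(L^{D+1})}$. If RLWE($\sigma$) holds for all $\sigma<1$, part (i) shows that its exponent $D+1$ is optimal. Part (ii) extends the obstruction to the variational quantum eigensolver.

## DISCUSSION

On a line, resolving a gradient and simulating the circuit both take time $\mathrm{poly}(n)2^{O(L)}$. Under our hypotheses, training takes time $\mathrm{poly}(n)2^{L^{2\pm o(1)}}$. The difference arises because a light cone has room for quadratically more parameters than qubits. No choice of optimizer, initialization or surrogate cost avoids it, since each such choice is just another algorithm.

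The results have three main limitations. First, the hard instances are structured, as the polynomial-time learner for random circuits [10] suggests they must be. Second, Theorem 2 uses a sparse set of trash qubits, and measuring all qubits required the cryptographic hypothesis. Third, the threshold concerns fixed accuracy in the local cost, and training to accuracy $1/n$ may become hard at smaller depth.

Two questions seem most interesting. One is which physical properties of an input permit efficient training between depths $\sqrt{\log n}$ and $\log n$. The other is whether the depth $2^{L^\beta}$ in Theorem 3 can be raised to $2^{\Omega(L)}$, which would match the learner of Ref. [13].

## METHODS

### Intuition behind the main results

Each lower bound compares two kinds of input. For the first kind, a circuit holding a table of almost $L^{D+1}$ bits reaches zero cost. For the second kind, any fixed observable $V^\dagger Z_jV$ is so unlikely to be biased that a union bound covers all circuits. A trainer that makes any progress distinguishes the two kinds. Because the second half is a counting argument, it applies to arbitrary quantum gates and to additional layers.

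Theorem 1 uses the standard method of cutting a lattice into independent pieces [17].

### Sketch of the proof of Theorem 2

We follow Hirahara's strategy [18] of attaching a random key to each possible symbol at each position of a probabilistically checkable proof (PCP). A data string describes one test of the verifier. For every accepting answer, it also contains a parity of bits from the corresponding keys. An encoder that stores the keys of a correct proof can always erase one parity. For an unsatisfiable formula, a circuit can store too few keys to erase anything. We prove this by a conditioning argument from Ref. [19].

Obtaining the exponent $D+1$ requires an almost-linear reduction, for which we use the PCP of Moshkovitz and Raz [20]. It also requires reading a table of $\ell^{D+1}$ bits in depth about $\ell$. Such depths are known for lattice circuit synthesis with clean ancillas [21]. We cannot supply clean ancillas, since an encoder would simply move them into the trash. We therefore construct a lattice lookup using only borrowed qubits in unknown states, in the spirit of Ref. [22].

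### Sketch of the proof of Theorem 3

Pseudorandom functions make it hard to compress truth tables [23] and explicitly described states [24]. We need a function whose key is much longer than the circuit is wide or deep. The Ring-LWE function of Banerjee, Peikert and Rosen [25] can be implemented in this way. In the Fourier domain, each output is a rounded sum of terms that each need little memory, so the terms can be spread over the circuit's spacetime volume. A fast Fourier transform then supplies enough outputs to fill almost every qubit, which gives the gap between $0$ and $1/2$.

# Supplementary Information

## Supplementary Note 1: Preliminaries

"Depth" refers to circuits of arbitrary nearest-neighbor gates. A circuit of depth $d$ fits into $2Dd$ layers of the ansatz. We use four known facts.

**Routing** [26]. Any permutation of the qubits in a cube of side $s$ has a SWAP circuit of depth $O(s)$.

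**Nets.** Circuits with a fixed layout of $G$ blocks have an $\epsilon$-net in operator norm of size $\exp[O(G\log(2G/\epsilon))]$, obtained by rounding each block's Hermitian generator to precision $O(\epsilon/G)$. For $L'\ge L$ layers, $V^\dagger Z_jV$ depends only on the $O(L'^{D+1})$ blocks in the backward light cone of $j$. Hence there is a family $\mathcal N$ of such observables, approximating all of them to within $1/L$, with
$$\log|\mathcal N|\le\log n+O(L'^{D+1}\log L'). \tag{2}$$

**PCP theorem** [20]. For some $0<\alpha<1$, satisfiability of formulas of size $N$ has a polynomial-time verifier that uses $\log N+O((\log N)^{1-\alpha})$ random bits to select seven proof positions. Each position holds $O((\log N)^{1-\alpha})$ bits. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $2^{-\Omega((\log N)^\alpha)}$.

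**Hanson–Wright inequality** [27]. If $A$ is an $m\times m$ Hermitian matrix with $\|A\|\le1$ and $s$ is uniform in $\{\pm1\}^m$, then for $0<\epsilon\le1$,
$$\Pr\big[|s^TAs-\mathrm{Tr}A|>\epsilon m\big]\le2e^{-\Omega(\epsilon^2m)}.$$

## Supplementary Note 2: Proof of Proposition 1

Write $z_j=\mathrm{Tr}[V^\dagger Z_jV\rho]$. Only second moments are involved, so we may absorb the rotation into $W_{\rm B}$ and then take all the random unitaries to be uniform two-qubit Cliffords.

The operator $W_{\rm A}^\dagger Z_jW_{\rm A}$ anticommutes with $P_0$ with probability $8/15$. In that case $\frac i2[P_0,W_{\rm A}^\dagger Z_jW_{\rm A}]$ is a signed nonidentity Pauli operator, which $W_{\rm B}$ makes uniform. Otherwise the commutator vanishes. Thus $\mathbb E(\partial_\theta z_j)^2=\frac8{15}\mathbb Ez_j^2$.

Replacing $W_{\rm A}$ by $X_jW_{\rm A}$ changes the sign of $z_j$ and of no other $z_{j'}$. So $\partial_\theta z_j$ has mean zero and is uncorrelated with the other terms, which gives
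$$\mathrm{Var}[\partial_\theta C]\ge\frac{2}{15|B|^2}\,\mathbb Ez_j^2 .$$

Suppose the backward light cone of $j$ has $w\le(2L+1)^D$ input qubits. Propagate any nonidentity Pauli operator $P$ on them forward through the cone. Each of the $w-1$ qubits other than $j$ leaves the cone at a different block. It then carries the identity with conditional probability at least $3/15$. If this happens for all of them, the final operator is $\pm Z_j$ with probability $1/3$. Therefore $\Pr[V^\dagger Z_jV=\pm P]\ge5^{-w}$, and
$$\mathbb Ez_j^2\ge5^{-w}\sum_{P\ne I}\mathrm{Tr}[P\rho]^2 .$$

For a zero-cost circuit $V_*$, expand $V_*^\dagger Z_jV_*=\sum_{P\neq I}a_PP$ on the same qubits. Then $\sum a_P^2=1$ and $\sum a_P\mathrm{Tr}[P\rho]=1$. By Cauchy–Schwarz, $\sum_{P\ne I}\mathrm{Tr}[P\rho]^2\ge1$. ∎

## Supplementary Note 3: Proof of Theorem 1

Partition the lattice using a grid of cubes of side $s=\lceil8DL/\epsilon\rceil$, shifted by $(t,\dots,t)$ with $t\in[s]$. Call a qubit *interior* if its light cone stays within its cube. Each qubit fails to be interior for at most $2DL$ shifts. Choose a shift for which at most a fraction $\epsilon/4$ of $B$ is not interior.

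In each cube, the average of the interior cost terms depends only on the blocks inside that cube, of which there are at most $Ls^D$. Enumerate an $\epsilon/8$-net for these blocks. For each net point, estimate this average to within $\epsilon/4$ by running the circuit on copies of $\rho$. Use enough repetitions that all estimates are correct with probability $2/3$. Keep the best point in each cube, and set the blocks between cubes to the identity.

The boundary terms, the net and the estimates lose at most $\epsilon/4$, $\epsilon/4$ and $\epsilon/2$, respectively. The size of the net gives the running time. ∎

## Supplementary Note 4: Reading a table with borrowed qubits

Let $\ell=2^b$. We work in a cube of side $c_0\ell$, where the constant $c_0$ leaves room for $D+1$ arrays of $\ell^D$ qubits and $O(\ell)$ further qubits. By routing, registers can be rearranged in depth $O(\ell)$.

Let $x$ be a register of at most $\ell$ qubits. A function $g(x)$ with $O(b)$ output bits is *available in depth $d$* if
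$$|x\rangle|R\rangle\mapsto|x\rangle|R\oplus g(x)\rangle,$$
tensored with the identity on all other qubits, has a circuit of depth $d$. Such a circuit restores every qubit it borrows, whatever its state, so these circuits can be nested freely. Any $O(b)$ bits of $x$ are available in depth $O(\ell)$. Concatenating functions adds their depths, up to routing.

**Lemma 1.** *Let $g$ be available in depth $d$, and let $g'$ consist of $a\le b$ of its output bits. Consider $2^a$ records of equal size, disjoint from $x$, with at most $\ell$ qubits in total. The operation that moves each record $r$ to position $r\oplus g'(x)$ has depth $O(d+b\ell)$.*

*Proof.* Borrow a register $R$ for the output of $g$, and let $R'$ be the part corresponding to $g'$. To shift the records by $R'$, treat its bits one at a time. Each bit controls at most $\ell/2$ disjoint swaps. Arrange these pairs along a line and walk the control past them, in depth $O(\ell)$.

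Now shift by $R'$, add $g(x)$ to $R$, shift by the new $R'$, and add $g(x)$ again. The net shift is $g'(x)$, and $R$ is restored. ∎

**Lemma 2.** *Let $g$ be available in depth $d$ and have at most $(D+1)b-1$ output bits. For every Boolean function $T$, the bit $T(g(x))$ is available in depth $O(d+b\ell)$.*

*Proof.* Conjugate the target bit $y$ by a Hadamard gate. It then suffices to apply the phase $(-1)^{yT(g(x))}$. Pad the string $(g(x),y)$ and split it into $g_0,\dots,g_D\in[\ell]$. The required phase is $(-1)^{T'(g_0,\dots,g_D)}$ for a fixed table $T'$.

Borrow interleaved arrays $u^0,\dots,u^D$ indexed by $p\in[\ell]^D$. Over $\mathbb F_2$, define the multilinear form
$$\varphi(u^0,\dots,u^D)=\sum_{t\in[\ell]}\sum_{p\in[\ell]^D}T'(t,p)\;u^0_{(t,p_2,\dots,p_D)}\prod_{i=1}^Du^i_p .$$

The phase $(-1)^\varphi$ has depth $O(\ell)$. To implement it, apply $2\ell$ rounds of alternating even and odd swaps to $u^0$ along the first direction. Each entry visits every site on its line and returns to its starting point. When entry $t$ first visits $p$, apply a $(D+1)$-qubit controlled-$Z$ to it and $u^1_p,\dots,u^D_p$ if $T'(t,p)=1$.

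Let $h^0$ be the indicator of the hyperplane $p_1=g_0$. For $i\ge1$, let $h^i$ be the indicator of $p_i=g_i$. We can add $h^i$ to $u^i$ in depth $O(d+b\ell)$, as follows.

- To flip the single bit at position $g_i$ on the relevant coordinate axis, shift that axis by $g_i$ using Lemma 1, flip position zero, and shift again.
- Let $F$ be the CNOT circuit, of depth $O(\ell)$, that takes prefix sums along each of the other $D-1$ directions. It maps the indicator of an axis point to the indicator of its hyperplane. Applying $F^{-1}$, the flip, and then $F$ therefore adds $h^i$.

For each subset $I\subseteq\{0,\dots,D\}$, add $h^i$ to $u^i$ for all $i\in I$, apply $(-1)^\varphi$, and undo the additions. Expand the total exponent by multilinearity. Every term containing some $u^i$ occurs an even number of times. What remains is
$$\varphi(h^0,\dots,h^D)=T'(g_0,\dots,g_D).$$
There are only $2^{D+1}=O(1)$ subsets, so the depth is as claimed. ∎

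## Supplementary Note 5: Proof of Theorem 2

### The instance

Set $\beta=\alpha/2$, and pad the formula to size $\lfloor L^{D+1-\gamma}\rfloor$. The verifier has $M\le L^{D+1-\gamma+o(1)}$ random strings $e$, where $M$ is a power of two. Its alphabet $\Sigma$ consists of bit strings of a fixed length, and $Q=|\Sigma|^7=L^{o(1)}$. Write its error bound as $\Lambda^{-16}$, so that $\Lambda=2^{\Omega((\log L)^\alpha)}$.

On $e$, the verifier reads positions $i(e,1),\dots,i(e,7)$. Let $A_e\subseteq\Sigma^7$ be the set of accepted answers that agree on any repeated positions.

Let $\ell=2^b$ be the largest power of two not exceeding $L/\log^4L$. The key length is the power of two
$$\lambda=\frac{\ell^{D+1}}{32M}\ge L^{\gamma-o(1)} .$$

We first spread out the queries. Suppose position $i$ occurs $d_i\ge1$ times among the $7M$ queries. Assign it an interval $I_i\subseteq[16M]$ whose length is the least power of two that is at least $d_i$. Place these intervals consecutively from zero, in order of decreasing length, so that each starts at a multiple of its length.

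A *test* is a pair $(e,c)$ with $c\in[16M]$. Its $j$th *address* $v_j$ is the element of $I_{i(e,j)}$ congruent to $c$ modulo the length of that interval. We use two properties of this assignment:

- (P1) A uniform test uses any given address with probability at most $d_i/(M|I_i|)\le1/M$.
- (P2) The $m$th bit of $v_j$ depends only on $e$ and the $m$th bit of $c$.

The reduction draws an independent uniform *key* $K_{v,a}\in\{0,1\}^\lambda$ for every $v\in[16M]$ and $a\in\Sigma$. A sample from the distribution $\mu_K$ consists of a uniform test and one record $(z_{\mathbf a},y_{\mathbf a})$ for each $\mathbf a=(a_1,\dots,a_7)\in\Sigma^7$. Here $z_{\mathbf a}$ consists of $7b$ independent uniform indices in $[\lambda]$. For $\mathbf a\in A_e$, we set
$$y_{\mathbf a}=\bigoplus_{j=1}^7\bigoplus_{t=1}^bK_{v_j,a_j}[z_{\mathbf a,j,t}]. \tag{3}$$
For all other $\mathbf a$, the bit $y_{\mathbf a}$ is independent and uniform. A sample has $L^{o(1)}$ bits.

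Tile the lattice with cubes of side $c_0\ell$. Each complete tile holds an independent sample from $\mu_K$, and all remaining qubits are maximally mixed. This defines $\rho$. The set $B$ contains the qubit $y_{\mathbf 0}$ of each complete tile.

### Satisfiable formulas

Let $\pi$ be a proof that is always accepted, and let $\mathbf a^*(e)\in A_e$ be its answers on $e$. By Lemma 2, each bit of $\mathbf a^*(e)$ is available in depth $O(b\ell)$. Lemma 1 then moves record $\mathbf a^*(e)$ to position $\mathbf 0$ in depth $O(b^2\ell)$.

By (P2) and Lemma 2, each address $v_j$ is available in depth $O(b^2\ell)$. Define $T(v,z)=K_{v,\pi(i)}[z]$ for $v\in I_i$, and $T=0$ on unused addresses. This table has $\log(16M\lambda)=(D+1)b-1$ input bits. So Lemma 2 adds each of the $7b$ terms of Eq. (3) to $y_{\mathbf 0}$ in depth $O(b^2\ell)$.

Afterwards $y_{\mathbf 0}=0$ with certainty. All tiles are processed in parallel, in total depth $O(b^3\ell)=o(L)$. This proves (i).

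### Unsatisfiable formulas

Let $\mathcal F$ be a set of key names $(v,a)$. Say that $\mathcal F$ *covers* a test if some $\mathbf a\in A_e$ has $(v_j,a_j)\in\mathcal F$ for all $j$.

**Lemma 3.** *If $|\mathcal F|\le\Lambda M$, then $\mathcal F$ covers at most a fraction $2/\Lambda$ of the tests.*

*Proof.* Give each address $v$ the list $\{a:(v,a)\in\mathcal F\}$. At most $M/\Lambda$ lists are longer than $\Lambda^2$. By (P1), a test meets one of these with probability at most $1/\Lambda$.

Choose a symbol uniformly and independently from each list, choosing arbitrarily if the list is empty. A covered test that meets no long list accepts these symbols with probability at least $\Lambda^{-14}$. For each fixed $c$, the symbols define a proof for the original verifier, so the overall acceptance probability is at most $\Lambda^{-16}$. Such tests therefore form a fraction at most $\Lambda^{-2}$. ∎

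A light cone of $L'$ layers meets at most $J=2^{O((\log L)^\beta)}$ tiles. Note that $J=o(\Lambda)$ and $JQ=L^{o(1)}$. Set $S=\Lambda M\lambda/8$.

**Lemma 4.** *There is $\epsilon_0=o(1)$ with the following property. Let $f$ be a $[-1,1]$-valued function of $J$ samples that has mean zero on uniform bit strings. Then*
$$\Pr_K\big[\mathbb E_{\mu_K^{\otimes J}}f>\epsilon_0\big]<2^{-S}.$$

*Proof.* We show that every set $\mathcal K$ of key collections with probability at least $2^{-S}$ has a nonempty subset over which the average of $\mu_K^{\otimes J}$ is $\epsilon_0$-close to uniform in $\ell_1$ norm. The event in the lemma cannot have such a subset, so this suffices.

Draw $K$ uniformly from $\mathcal K$. Choose a largest set $\mathcal F$ of key names for which some joint value of those keys has probability at least $2^{-7\lambda|\mathcal F|/8}$. The empty set qualifies. Any such probability is at most $2^{S-\lambda|\mathcal F|}$, so
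$$|\mathcal F|\le8S/\lambda=\Lambda M .$$
Condition on that joint value. By maximality, each key outside $\mathcal F$ now takes any given value with probability at most $2^{-7\lambda/8}$. Let $\bar\mu$ be the conditional average of $\mu_K^{\otimes J}$.

The tests are uniform under $\bar\mu$. By Lemma 3, none of the $J$ tests is covered, except with probability $2J/\Lambda$. Fix $J$ uncovered tests, and let $\phi$ be the density of the records with respect to the uniform distribution.

Let $K,K'$ be independent draws from the conditional distribution, and put
$$\Gamma_{v,a}=\frac1\lambda\sum_{z\in[\lambda]}(-1)^{K_{v,a}[z]+K'_{v,a}[z]} .$$
Over the random indices, the parity in Eq. (3) agrees for $K$ and $K'$ with probability $\frac12\big(1+\prod_j\Gamma_{v_j,a_j}^b\big)$. Different records use independent indices, so
$$\mathbb E_{\rm unif}\,\phi^2=\mathbb E_{K,K'}\prod_{\text{accepting records}}\Big(1+\prod_{j=1}^7\Gamma_{v_j,a_j}^{\,b}\Big). \tag{4}$$
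There are at most $JQ$ factors, each in $[0,2]$.

Since no test is covered, we can select a key outside $\mathcal F$ in each factor. Given $K'$, Hoeffding's inequality shows that at most $2e^{-\lambda/8}2^\lambda$ values of this key give $|\Gamma|>1/2$. That event therefore has probability at most $2(2/e)^{\lambda/8}$. If it occurs for no selected key, every factor is at most $1+2^{-b}$. Hence
$$\mathbb E_{\rm unif}\,\phi^2\le(1+1/\ell)^{JQ}+2^{JQ}\cdot2JQ\,(2/e)^{\lambda/8}=:1+\zeta .$$
Here $\zeta=o(1)$, because $JQ=L^{o(1)}$ while $\ell,\lambda\ge L^{\Omega(1)}$. By Cauchy–Schwarz, $\mathbb E_{\rm unif}|\phi-1|\le\sqrt\zeta$. The claim follows with $\epsilon_0=4J/\Lambda+\sqrt\zeta$. ∎

Now take $A\in\mathcal N$. Let $f$ be its diagonal matrix element, averaged over the maximally mixed qubits. This function depends on at most $J$ samples, and it has uniform mean zero because $A$ is traceless. Since $\rho$ is diagonal, $\mathrm{Tr}[A\rho]=\mathbb E_{\mu_K^{\otimes J}}f$.

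By Eq. (2),
$$\log|\mathcal N|\le\ell^{D+1}2^{O((\log L)^\beta)},\qquad\text{whereas}\qquad S=\Lambda\ell^{D+1}/256 .$$
Thus $\log|\mathcal N|=o(S)$. By a union bound, with probability $1-o(1)$ we have $\mathrm{Tr}[V^\dagger Z_jV\rho]\le\epsilon_0+1/L$ for all $j$ and all $V$ with at most $L'$ layers. Equation (1) gives (ii). ∎

## Supplementary Note 6: Proof of Theorem 3

Choose $\tau'$ with $\tau/\sigma<\tau'<D+1$. Let $\ell$ be the largest power of two not exceeding $L^{\tau'/(D+1)}$, and set
$$\lambda=\ell^{D+1},\qquad k=\lceil L^{2\beta}\rceil,\qquad p=k\log\lambda,\qquad L'=2^{L^\beta}.$$
Then $L^\tau=o(\lambda^\sigma)$, and both $L$ and $L'$ are $2^{o(k)}$. Let $q$ be the least prime congruent to $1$ modulo $\lambda^{8k}$. Linnik's theorem bounds this prime by a fixed power of the modulus, so $\log q=O(p)$.

The degrees of the polynomials in $p$ below do not depend on $\beta$. We fix $\beta$ so small that each of these polynomials is $o(\min\{\ell,L/\ell,\lambda^\delta,L^\tau\})$.

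### A pseudorandom table

Draw $a\in R_q$ uniformly and $s_1,\dots,s_{2k}\sim\chi$. For $x\in\{0,1\}^{2k}$, define
$$c_x=a\prod_{i=1}^{2k}s_i^{x_i},\qquad T(x,m)=\lfloor2c_{x,m}/q\rfloor\in\{0,1\},$$
where $c_{x,m}\in[q]$ is the $m$th coefficient of $c_x$. The next lemma is the argument of Ref. [25], with the parameters we need.

**Lemma 5.** *Circuits of size $2^{O(L^\tau)}$ distinguish the entire table $T$ from a uniform table with advantage $o(1)$.*

*Proof.* Label a binary tree by $\tilde c_\emptyset=a$ and, for $|x|=i-1$,
$$\tilde c_{x0}=\tilde c_x,\qquad\tilde c_{x1}=\tilde c_xs_i+e_x,$$
with independent $e_x\sim\chi$. In hybrid $i$, make level $i$ independent and uniform, and generate the later levels by this rule. Distinguishing hybrids $i-1$ and $i$ distinguishes the Ring-LWE samples $(\tilde c_{x0},\tilde c_{x1})$ from uniform pairs. So the leaves can be distinguished from uniform with advantage at most $2k/\lambda=o(1)$.

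With probability $1-o(1)$, all coefficients of all $s_i$ and $e_x$ have magnitude at most $\lambda^2$. Multiplication by $s_i$ then increases the largest coefficient by a factor of at most $\lambda^3$. By induction, each leaf $\tilde c_x$ differs from $c_x$ by at most $\lambda^{6k}$ in every coefficient, modulo $q$.

The roundings therefore agree unless some leaf coefficient lies within $\lambda^{6k}$ of $0$, $q/2$ or $q$. For uniform leaves this has probability $O(4^k\lambda^{6k+1}/q)=o(1)$. The event can be tested within our size bound, so it also has probability $o(1)$ for the actual leaves. Finally, rounding uniform leaves gives a table within distance $4^k\lambda/q=o(1)$ of uniform. ∎

### The states and their preparation

A *cell* is a cube of $\mathrm{poly}(p)$ qubits. It contains enough work qubits for the arithmetic below, together with $h$ output qubits. We make it large enough that the work qubits form a fraction at most $1/p$. By the choice of $\beta$, $h<\ell$. A *tile* is a cube of $\ell^D$ cells, indexed by $j\in[\ell^D]$.

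For $g,x\in\{0,1\}^k$, write $gx$ for their concatenation. Let $F_g(x)$ be the string of bits $T(gx,\ell j+r)$ with $j\in[\ell^D]$ and $r\in[h]$. Define
$$|\psi_g\rangle=2^{-k/2}\sum_{x\in\{0,1\}^k}(-1)^{T(gx,h)}\,|x\rangle|F_g(x)\rangle . \tag{5}$$
The sign uses a table entry that does not occur in $F_g(x)$. The string $F_g(x)$ fills the output qubits of a tile, and $x$ occupies $k$ work qubits of one cell.

Tile the lattice. Form each complete tile's label $g$ from the last $\lfloor k/D\rfloor$ bits of each of its coordinates in the tiling, padded with zeros, and place $\psi_g$ in it. All other qubits are *blank*, in the state $|0\rangle$. Tiles have side $o(L)$, so there are $o(n)$ blank qubits. The tiles meeting any light cone of $L'$ layers have distinct labels.

We now prepare Eq. (5). The polynomial $X^\lambda+1$ has $\lambda$ distinct roots $\zeta$ in $\mathbb Z_q$. The map $\zeta\mapsto\zeta^\ell$ sends them $\ell$-to-one onto the $\ell^D$ roots $\xi$ of $X^{\ell^D}+1$. Fourier inversion gives
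$$c_{gx,\ell j+r}=\sum_\xi\xi^{-j}\,G_{\xi,r}(x),\qquad G_{\xi,r}(x)=\lambda^{-1}\!\!\sum_{\zeta:\,\zeta^\ell=\xi}\!\!\zeta^{-r}a(\zeta)\prod_{i=1}^{2k}s_i(\zeta)^{(gx)_i}. \tag{6}$$

Assign one $\xi$ to each cell. Prepare the uniform superposition over $x$, and copy $x$ to all cells with CNOT gates, in depth $\ell\,\mathrm{poly}(p)$. For each $r=0,\dots,h$, perform three steps.

1. Each cell computes its $G_{\xi,r}(x)$. Each of the $\ell$ summands is a product of hard-wired constants selected by the bits of $x$. It is computed, added to an accumulator and uncomputed, using $\mathrm{poly}(p)$ gates and work qubits. All cells work in parallel.
2. The cells evaluate the first sum in Eq. (6) for all $j$. The roots $\xi$ are the odd powers of a primitive $2\ell^D$th root of unity, so this is a Fourier transform of length $\ell^D$ followed by a diagonal scaling. The in-place radix-two algorithm has $D\log\ell$ rounds of invertible linear maps on disjoint pairs of registers. With routing, each round has depth $\ell\,\mathrm{poly}(p)$.
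3. If $r<h$, cell $j$ writes the rounded bit into its $r$th output qubit. If $r=h$, cell $0$ applies the sign. Steps 2 and 1 are then reversed.

Finally, erase the copies of $x$. The total depth is $\ell\,\mathrm{poly}(p)=o(L)$. The inverse circuit has zero cost, and each $\psi_g$ has $2^k$ nonzero amplitudes. This proves (i).

### Uniform tables admit no progress

Suppose now that $T$ is uniform.

**Lemma 6.** *Let $\Psi$ be a tensor product of $J$ states of the form (5) with distinct labels. For a fixed Hermitian $A$ with $\|A\|\le1$, and $0<\epsilon\le1$,*
$$\Pr\Big[\Big|\mathrm{Tr}[A\Psi]-\frac{\mathrm{Tr}A}{\mathrm{Tr}I}\Big|>\epsilon\Big]\le4J\exp\!\big[-\Omega(2^k\epsilon^2/J^2)\big].$$

*Proof.* First let $J=1$, and condition on $F_g$. The expectation value is $2^{-k}s^TA's$, where $s$ is a uniform sign vector and $A'$ is the compression of $A$ to the orthonormal vectors $|x,F_g(x)\rangle$. By Hanson–Wright, it is within $\epsilon/2$ of $2^{-k}\mathrm{Tr}A'$, except with probability $2e^{-\Omega(2^k\epsilon^2)}$.

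As a function of $F_g$, the quantity $2^{-k}\mathrm{Tr}A'$ is an average of $2^k$ independent variables in $[-1,1]$, and its mean is $\mathrm{Tr}A/\mathrm{Tr}I$. Hoeffding's inequality completes this case.

For general $J$, replace the factors by maximally mixed states one at a time. Conditioned on the other factors, each replacement is an instance of the case $J=1$ with an observable of norm at most one. Apply that case with error $\epsilon/J$. ∎

Let $\bar\rho$ be $|0\rangle\langle0|$ on the blank qubits and maximally mixed elsewhere. Apply Lemma 6 to each observable in $\mathcal N$, with the blank qubits fixed to $|0\rangle$, taking $\epsilon=1/L$ and $J=2^{o(k)}$. Each failure probability is at most $\exp(-2^{k-o(k)})$, while $\log|\mathcal N|=2^{o(k)}$ by Eq. (2). So with probability $1-o(1)$, every $L'$-layer circuit $V$ has cost within $1/L$ of its cost $\bar C(V)$ on the input $\bar\rho$.

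The state $V\bar\rho V^\dagger$ has entropy $n-o(n)$. Let $p_j$ be the probability that measuring its $j$th qubit gives $1$, and let $H_2$ be the binary entropy. Subadditivity and concavity give
$$n-o(n)\le\sum_jH_2(p_j)\le nH_2(\bar C(V)).$$
Hence $\bar C(V)=1/2\pm o(1)$, uniformly in $V$.

### The reduction

Given a table, list the amplitudes in Eq. (5) and run the training algorithm. Prepare copies of the state from this list, and estimate the cost of the returned circuit to within $\epsilon/4$, with failure probability $o(1)$. Accept if the circuit has at most $L'$ layers and the estimate is below $1/2-\epsilon/2$.

This test has size $2^{O(L^\tau)}$, and it accepts a uniform table with probability $o(1)$. By Lemma 5, it also accepts the pseudorandom table with probability $o(1)$. This proves (ii). ∎

## Supplementary Note 7: Proofs of Corollaries

### Proof of Corollary 1

Part (i) follows from Theorem 1, because $L^{D+1}\log L=o(\log n)$. Part (iii) follows from Proposition 1.

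For (ii), choose $\gamma>0$ small enough that $1/(\kappa(D+1-\gamma))<\sigma$. Given a formula of size $N$, set $L=\lceil N^{1/(D+1-\gamma)}\rceil$. For large $L$, there is a cubic lattice with $\lceil(\log n)^\kappa\rceil=L$. Its size $n=2^{\Theta(L^{1/\kappa})}$ lies in the range of Theorem 2.

Apply the reduction, run the trainer for its allotted time, and estimate the returned cost by sampling. Accept if the trainer returns a valid circuit whose estimated cost is below $0.495$. This decides satisfiability with bounded error in time $\mathrm{poly}(n)=2^{O(N^\sigma)}$.

For the last assertion, use the same procedure with $n=L^D$ and $\gamma<D+1-\tau$. The running time is $2^{O(N^{\tau/(D+1-\gamma)})}$, and the exponent of $N$ is less than one. ∎

### Proof of Corollary 2

(i) Let $\omega$ be the reduced output of the returned circuit on the nonblank qubits of one tile. It depends on $2^{o(k)}$ gates. So the possible states $\omega$ have a $1/L$-net in trace norm of size $\exp(2^{o(k)})$, even when the choice of gate layout is counted.

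For a uniform table, apply Lemma 6 with $J=1$ and $A=\omega$, and take a union bound. With probability $1-o(1)$, every such circuit satisfies
$$\langle\psi_g|\omega|\psi_g\rangle\le2^{-k}+2/L .$$
This overlap bounds the fidelity of the whole output, and it can be estimated in time $2^{O(L^\tau)}$. Lemma 5 now applies as in the proof of Theorem 3.

(ii) Repeat Supplementary Note 6 with $D=\tau=1$, $L=\lceil\log n\rceil$, $k=\lceil\log^2L\rceil$ and $h=0$, so that cells contain only work qubits. Each $\psi_g$ is then a phase state on $k$ consecutive qubits. Let $H$ be the average over complete tiles of $I-|\psi_g\rangle\langle\psi_g|$. The preparation circuit of Supplementary Note 6 reaches energy zero.

Every polylogarithmic depth is $L^{O(1)}=2^{o(k)}$. For a uniform table, the bound in (i), with a further union bound over tiles, shows that with probability $1-o(1)$ all circuits of that depth have energy $1-o(1)$. The energy can be estimated in polynomial time, so Lemma 5 completes the proof. ∎
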